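# A real-time iteration scheme for controllable control-affine systems without a good initial guess or second order sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of real-time iterations, which perform one Newton-type step per sample, presupposes a regular solution and a guess close to it. It is shown that on shrinking horizons both hypotheses can be dropped for smooth unconstrained problems with control-affine dynamics, quadratic control cost, and linearizations that are uniformly controllable on short intervals. A scheme with one linearization per sample is presented. Let the guess be arbitrary in a given bounded set, and let the sampling time $h$ and the disturbance rate $\sigma$ be small enough. Then the scheme locks on to nondegenerate local minimizers of the remaining problems within time $O(h^{1/(6r-2)}+\sigma^{1/(4r-3)})$, where $r$ is the controllability index, and follows them by full Newton steps to the end of the horizon. Without disturbances the subsequent error decays doubly exponentially, and the minimizers become global if the guess was nearly optimal in value. The exponent of $h$ is optimal among deterministic schemes, in the worst case over all dimensions. For the corresponding off-line problem, no deterministic method finds a local minimizer with a dimension-independent number of evaluations.

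**Key words.** real-time iteration, nonlinear model predictive control, shrinking horizon, global convergence, conjugate points, oracle complexity

**AMS subject classifications.** 49M15, 49N35, 90C26, 90C55, 90C60

## 1. Introduction

The real-time iteration scheme computes feedback by performing a single Newton-type iteration per sample while the process is running. Diehl, Bock, and Schlöder [6] proved that it contracts on shrinking horizons, and they bounded its loss of optimality. Their theorems assume that the Karush–Kuhn–Tucker (KKT) matrices have bounded inverses and that the first step is small. The theory has since been extended to moving horizons [7, 14], to inequality constraints [10, 18], and to the joint stability of plant and optimizer [17]. These results, too, start from a regular solution, or from a contraction property of the optimizer, and from a guess near that solution.

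Neither hypothesis can be taken for granted after a large disturbance. The guess may be far off. Moreover, when the initial state of a nonconvex problem varies, local minimizers appear and disappear, and where they do so the KKT matrix is singular.

The usual remedies do not close this gap. Suboptimal predictive control obtains stability from feasibility and cost decrease, without approaching an optimum [16]. Globalized Newton methods drive the KKT residual to zero, as in the recent paper [2], or reach approximate second order stationary points [15]. Such points need not lie near a minimizer, and even recognizing a local minimizer is NP-hard [13].

We show that the real-time problem is in this respect *easier* than the off-line problem. Applied controls are no longer variables, and if the system is controllable, their removal adds a definite amount of curvature to the remaining problem. A plan that is only approximately second order stationary therefore enters the region of quadratic convergence of a strict local minimizer, provided that it is left unchanged for a short time. The same effect prevents small persistent disturbances from ever driving that minimizer into a singularity.

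The qualitative fact behind this is classical. By Jacobi's theorem, the tail of an exact minimizer is unique and nondegenerate; see Cannarsa and Sinestrari [4]. Briani and Cardaliaguet [3] extended this fact to mean field games and combined it with the local convergence of a learning procedure. We need a quantitative version for plans that are not minimizers. Our search phase is a trust region method with fixed radius, analyzed as in [11, 15]. Our lower bound adapts the chain functions of Carmon et al. [5] and Arjevani et al. [1]. To our knowledge, the lock-in theorem, its persistence under disturbances, and the sharp lock-in time are new.

### 1.1. Real-time optimal feedback control

Let $h=T/N$ and $t_k=kh$. We consider the system

$$\dot x=f(t,x)+B(t,x)u,\qquad x(0)=x_0, \tag{1.1}$$

with controls that are constant on each interval $[t_k,t_{k+1})$. At time $t_{k+1}$ a disturbance $w_k$ is added to the state. The sequence $w$ is unknown and belongs to

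$$W:=\{(w_0,\dots,w_{N-1}) : |w_k|\le\sigma h\}.$$

The objective is

$$J(u,w):=\int_0^T\Big(\tfrac12|u|^2+\ell(t,x)\Big)dt+E(x(T)). \tag{1.2}$$

No convexity of $\ell$ or $E$ is assumed. Problem $P_k(x_k)$ is to minimize the remaining cost from the measured state $x_k=x(t_k)$, with future disturbances set to zero.

Let $U$ be the space of piecewise constant controls with the $L^2$ norm. Let $U_k$ be the subspace of controls that vanish before $t_k$, and let $\Pi^k$ be the orthogonal projection onto $U_k$. Put
$$w^k:=(w_0,\dots,w_{k-1},0,\dots,0),\qquad w^{-1}:=w^0:=0.$$
If the first $k$ entries of $u$ are the applied controls, then $P_k(x_k)$ is the minimization of $J(\cdot,w^k)$ over $u+U_k$.

*Remark.* As in [6], there are no inequality or terminal constraints; smooth penalties may be included in $\ell$ and $E$. A model that is nonlinear in its control takes the form (1.1) if the control is made a state and its rate is used as the input.

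### 1.2. Overview

The paper is organized as follows.

- In section 2 we quantify the curvature gained by shrinking the horizon.
- The scheme is presented in section 3.
- The lock-in theorem is proven in section 4.
- In section 5 we compare the closed loop with locally and globally optimal feedback control.
- In section 6 we show that the lock-in time is optimal and that the result has no off-line counterpart.

## 2. Curvature on shrinking horizons

For $z=(u,w)$ we set $\|z\|:=\|u\|+\sum_k|w_k|$. We denote by $g(z)\in U$ and $H(z)$ the gradient and the Hessian of $J$ with respect to $u$, and by $g'$ the derivative of $g$ with respect to $z$. The corresponding quantities for the remaining horizon are
$$g_k:=\Pi^kg,\qquad H_k:=\Pi^kH|_{U_k}.$$

### 2.1. Three conditions

Fix a guess $u^0\in U$. For a radius $R\in(0,\infty]$, let $Z:=\{(u,w)\in U\times W:\|u\|<R\}$. The analysis uses only the following conditions, which are derived from smoothness and controllability in section 2.2.

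**(A1)** There is a $D$ such that $J\ge J(u^0,0)-D$ on $U\times W$. On this set, $J(u,w)\le J(u^0,0)+1$ implies $\|u\|+2<R$.

**(A2)** $J$ is twice continuously differentiable near $Z$. There is an $\omega\ge1$ such that, on $Z$, the function $J$ is $\omega$-Lipschitz in $w$, the maps $g$ and $H$ are $\omega$-Lipschitz in $z$, and
$$\|g(\tilde z)-g(z)-g'(z)(\tilde z-z)\|\le\tfrac\omega2\|\tilde z-z\|^2.$$

**(A3)** There are a window length $\tau=mh$, $m\ge1$, and a $\mu\in(0,1]$ such that
$$\mu\|u-v\|^2\le\|g_{k-m}(u,w)-g_{k-m}(v,w)\|^2$$
whenever $m\le k<N$, $(u,w),(v,w)\in Z$, and $u-v\in U_k$.

Condition (A3) says nothing about the invertibility of $H_k$, because its right-hand side includes the derivatives with respect to the last $m$ *applied* controls. We define

$$\rho:=\frac{\mu}{64\omega^2},\qquad \gamma:=8\omega\rho=\frac{\mu}{8\omega}, \tag{2.1}$$

and note that $\rho\le\omega\rho\le1/64$.

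**Lemma 2.1** (gain of curvature). *Assume (A2) and (A3). If $z\in Z$, $m\le k<N$, and $H_{k-m}(z)\succeq-\gamma I$, then $H_k(z)\succeq2\gamma I$.*

*Proof.* Let $v\in U_k$ be a unit vector. Differentiating (A3) in the direction $v$ gives $\|H_{k-m}(z)v\|\ge\sqrt\mu$. The operator $S:=H_{k-m}(z)+\gamma I$ satisfies $0\preceq S\preceq2\omega I$, so that $S^2\preceq2\omega S$. Since $\gamma\le\sqrt\mu/8$,
$$2\omega\langle v,Sv\rangle\ge\|Sv\|^2\ge\tfrac{49}{64}\mu=\tfrac{49}{8}\omega\gamma.$$
Hence $\langle v,Sv\rangle\ge3\gamma$. ∎

For an illustration, take $\dot x=u$, $x_0=0$, $T=1$, $\ell=0$, and $E(x)=x^4/4-x^2/2$. The minimizer $u=0$ of $P_0(0)$ has a singular Hessian, but the smallest eigenvalue of $H_k(0)$ is $t_k$.

### 2.2. Verification for ODE models

We use the following standing assumption on the model.

**(S)** The functions $f,B,\ell,E$ are of class $C^3$, and $\ell$ and $E$ are bounded below. The states stay in a bounded set as long as $\|u\|$ is bounded and $\sum_k|w_k|\le1$.

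The last requirement holds, for instance, if $f$ and $B$ grow at most linearly in $x$.

Along a trajectory put $A:=\partial_x(f+Bu)$. Let $\Gamma(\tau)\in[0,1]$ be a lower bound for the controllability Gramians on windows of length $\tau=mh$. This means that for all $z\in Z$, all $k\ge m$, and all solutions of $-\dot\eta=A^T\eta$,

$$\int_{t_{k-m}}^{t_k}|B^T\eta|^2\,dt\ge\Gamma(\tau)\,|\eta(t_k)|^2. \tag{2.2}$$

We say that the system has *controllability index $r$* if, for each finite $R$ and for $\sigma T\le1$, one can take $\Gamma(\tau)=c_0\tau^{2r-1}$ for $\tau\le\tau_0$. Here $c_0,\tau_0>0$ must be independent of $h$ and $\sigma$.

**Proposition 2.2.** *Assume (S), $\sigma T\le1$, and $\|u^0\|\le R_0$. Then (A1) and (A2) hold with finite $R,D,\omega$. There is a $c>0$ such that (A3) holds with $\mu=c\,\Gamma(\tau)$ whenever $h^2\le c\,\Gamma(\tau)$. The constants $R,D,\omega,c$ depend only on the problem data and on $R_0$.*

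*Proof.* Throughout, $C$ denotes constants with the same dependence.

*Level sets and smoothness.* Condition (A1) follows from $J(u^0,0)\le C$ and $J\ge\frac12\|u\|^2-C$. The state solves
$$x(t)=x_0+\int_0^t(f+Bu)\,ds+\tilde w(t),\qquad \tilde w(t):=\sum_{t_{k+1}\le t}w_k,$$
and $\sup|\tilde w|\le\sum_k|w_k|$. This equation is $C^3$ in $(x,u,\tilde w)$, with the supremum norm for $x,\tilde w$ and the $L^2$ norm for $u$. Its derivative in $x$ is the identity minus a Volterra operator whose kernel $A$ is bounded in $L^1$. By the implicit function theorem and Gronwall's lemma, the first three derivatives of $J$ are bounded by $C$ on $Z$. This gives (A2).

*Difference equations.* The gradient of $J$ in $L^2$ is $u+B^T\lambda$, where
$$-\dot\lambda=A^T\lambda+\nabla_x\ell,\qquad\lambda(T)=\nabla E(x(T)).$$
Thus $g=P(u+B^T\lambda)$, where $P$ averages over each sampling interval. States and adjoints are bounded on $Z$.

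Let $u,v,w,k$ be as in (A3). Denote the differences of the controls, the states, the adjoints, and the terms $B^T\lambda$ by $\delta,\xi,\eta,\psi$, and put $e:=\delta+\psi$. The disturbances cancel in $\xi$, so $\xi$ and $\eta$ are absolutely continuous. The function $\kappa:=1+|u|+|v|$ is bounded in $L^2$, and inside each sampling interval

$$\begin{aligned}
|\dot\xi|&\le C(\kappa|\xi|+|\delta|),\qquad |\psi|\le C(|\xi|+|\eta|),\\
|\dot\eta|+|\dot\psi|&\le C\big(\kappa(|\xi|+|\eta|)+|\delta|\big).
\end{aligned}\tag{2.3}$$

We have $\xi(0)=0$ and $|\eta(T)|\le C|\xi(T)|$. Gronwall's lemma, applied forward to $\xi$ and backward to $\eta$, gives $\sup(|\xi|+|\eta|)\le C\|\delta\|$. Poincaré's inequality on each interval then yields

$$\|e-Pe\|=\|\psi-P\psi\|\le Ch\|\delta\|. \tag{2.4}$$

*Continuation from the window.* Let $\mathcal I:=[t_{k-m},T]$. On $[t_{k-m},t_k]$ both $\delta$ and $\xi$ vanish, so $-\dot\eta=A^T\eta$ and $e=B^T\eta$ there. By (2.2),
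$$|\eta(t_k)|\le\Gamma^{-1/2}\|e\|_{L^2(\mathcal I)}.$$
On $[t_k,T]$ we insert $|\delta|\le|e|+C(|\xi|+|\eta|)$ into (2.3). We now apply Gronwall's lemma *forward to both* $\xi$ and $\eta$, starting from $\xi(t_k)=0$. This bounds $|\xi|+|\eta|$ on $[t_k,T]$ by $C\Gamma^{-1/2}\|e\|_{L^2(\mathcal I)}$. With (2.4) we obtain
$$\|\delta\|\le C\Gamma^{-1/2}\|e\|_{L^2(\mathcal I)}\le C\Gamma^{-1/2}\big(\|\Pi^{k-m}Pe\|+h\|\delta\|\big).$$
If $h^2\le c\Gamma$ with $c$ small, the last term can be absorbed on the left, and (A3) follows. ∎

### 2.3. Triangular systems

The next proposition covers fully actuated mechanical systems, for which $r=2$, and systems in strict feedback form.

**Proposition 2.3.** *Assume (S), and let $x=(x^1,\dots,x^r)$ obey*
$$\dot x^i=f^i(t,x^1,\dots,x^{i+1})\quad(i<r),\qquad \dot x^r=f^r(t,x)+b(t,x)u,$$
*where $b$ and all $\partial f^i/\partial x^{i+1}$ have full row rank everywhere. Then the system has controllability index $r$.*

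*Proof.* Put $\chi_j(s):=\tau^{r-j}\eta_j(t_k-\tau s)$ for $s\in[0,1]$. Then
$$\chi_j'=\sum_{i\ge j-1}\tau^{1+i-j}A_{ij}^T\chi_i.$$
On the window the state varies by $O(\sqrt\tau)$, and $\int|A|\,dt=O(\sqrt\tau)$. Up to a perturbation of the coefficients that is $O(\sqrt\tau)$ in $L^1$, the system is therefore $\chi_1'=0$, $\chi_j'=\bar A_{j-1,j}^T\chi_{j-1}$, with frozen matrices.

For the frozen system, $\bar b^T\chi_r$ is a polynomial. Its coefficient of $s^{r-j}$ is the image of $\chi_j(0)$ under a uniformly injective matrix. Hence $\int_0^1|b^T\chi_r|^2ds\ge c_0|\chi(0)|^2$ for small $\tau$, also in the perturbed system. The integral in (2.2) is $\tau$ times this one, and $|\chi(0)|\ge\tau^{r-1}|\eta(t_k)|$. ∎

## 3. Real-time iterations

We adopt the computational model of [6]: one linearization and the exact solution of one quadratic subproblem fit into one sample. A small $h$ thus corresponds to a fast computer. We also keep the separation into preparation and feedback, and the linear embedding of the measured initial value. The scheme is tuned by the numbers $\omega$ and $\rho$ of section 2.1.

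### 3.1. The algorithm

The scheme stores a plan $u^k\in U$ whose first $k$ entries are the applied controls. It starts with $k=0$ in search mode.

1. **Preparation.** Let $s_k$ be the state predicted for $t_k$ from the previous sample, with $s_0:=x_0$. Simulate the plan from $s_k$ and linearize; the linearization point is $z^k:=(u^k,w^{k-1})$. Compute $g_k(z^k)$, its derivative with respect to the initial value, and $\hat H^k:=H_k(z^k)$.

2. **Feedback response.** Once $x_k$ is measured, $w^k-w^{k-1}$ is known, since its only nonzero entry is $x_k-s_k$. Form
$$\hat g^k:=\Pi^k\big(g(z^k)+g'(z^k)(0,w^k-w^{k-1})\big)$$
and determine $\Delta u^k\in U_k$ according to the mode.

   - *Search.* Let $\Delta u^k$ minimize $\langle\hat g^k,v\rangle+\frac12\langle v,\hat H^kv\rangle$ over $\|v\|\le\rho$. By the optimality conditions for this problem [12], there is a $\nu_k\ge0$ with
   $$(\hat H^k+\nu_kI)\Delta u^k=-\hat g^k,\quad \hat H^k+\nu_kI\succeq0,\quad \nu_k(\rho-\|\Delta u^k\|)=0. \tag{3.1}$$
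   If $\nu_k<\omega\rho$, set $k_1:=k$ and enter pause mode at the next sample.
   - *Pause.* If $\hat H^k\succeq2\gamma I$, set $k_2:=k$ and enter Newton mode at once and permanently. Otherwise set $\Delta u^k:=0$.
   - *Newton.* Set $\Delta u^k:=-(\hat H^k)^{-1}\hat g^k$.

   Put $u^{k+1}:=u^k+\Delta u^k$ and apply this plan on $[t_k,t_{k+1})$.

3. **Transition.** Stop if $k=N-1$. Otherwise increase $k$ and return to step 1.

We call $t_{k_2}$ the *lock-in time*. The pause keeps the plan in place while Lemma 2.1 takes effect. It is skipped if the remaining problem already has enough curvature.

In Newton mode, $\Delta u^k$ is the control part of the exact Hessian step of [6], taken from the guess whose states and multipliers result from a forward and an adjoint sweep. It can be computed by a Riccati recursion [8]. Simulating the guess anew at each sample goes back to Li and Biegler [9].

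## 4. Lock-in of the real-time iterations

We abbreviate $d:=\sigma h$. For $k\ge k_2$ we put $q_k:=2^{-2^{k-k_2}}$, so that $q_{k_2}=\frac12$, $q_{k+1}=q_k^2$, and $\sum_kq_k<1$.

**Theorem 4.1** (lock-in). *Assume (A1)–(A3), put $K:=4(D+1)/(\omega\rho^3)$, and suppose that*

$$K+m<N,\qquad \sigma\tau\le\rho^2,\qquad\sigma T\le\rho. \tag{4.1}$$

*Then for every $w\in W$ the scheme is well defined and $k_2\le K+m$. For all $k_2\le k<N$,*

$$\hat H^k\succeq\tfrac74\gamma I,\qquad\|\Delta u^k\|\le\rho q_k+\frac d{2\rho}. \tag{4.2}$$

*For these $k$, the Hessian of $P_k(x_k)$ is at least $\gamma I$ on the ball*
$$\mathcal B_k:=\{u\in u^{k+1}+U_k:\|u-u^{k+1}\|\le4\rho\}.$$
*The interior of this ball contains a strict local minimizer $u^k_*$ of $P_k(x_k)$, and*

$$\begin{aligned}
\|u^{k+1}-u_*^k\|&\le\varepsilon_k:=\frac18\Big(\rho q_k^2+\frac{d^2}{\rho^3}\Big),\\
J(u^{k+1},w^k)-J(u_*^k,w^k)&\le\frac\gamma2\varepsilon_k^2.
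\end{aligned}\tag{4.3}$$

*Proof.* Write $\alpha_k:=\|\Delta u^k\|$. By (4.1), $d\le md\le\rho^2\le\rho/64$ and $Nd\le\rho$. Note that $z^{k+1}=(u^{k+1},w^k)$ is the updated plan in problem $P_k(x_k)$. As long as the points involved lie in $Z$, (A2) gives, for $s\in[0,1]$,

$$\|g_k(u^k+s\Delta u^k,w^k)-\hat g^k-s\hat H^k\Delta u^k\|\le\tfrac\omega2(s\alpha_k+d)^2, \tag{4.4}$$

$$\|\hat g^k\|\le\|g_k(z^k)\|+\omega d. \tag{4.5}$$

We treat the three modes in turn and then construct the minimizers.

*Length of the search.* Consider a search step with $\|u^k\|+2<R$. By (3.1), the value of the quadratic model at $\Delta u^k$ is
$$-\tfrac12\langle\Delta u^k,(\hat H^k+\nu_kI)\Delta u^k\rangle-\tfrac12\nu_k\alpha_k^2\le-\tfrac12\nu_k\rho^2.$$
Integrating (4.4), we see that $J(z^{k+1})-J(u^k,w^k)$ exceeds this value by at most
$$\tfrac\omega2\rho\big(\tfrac13\rho^2+\rho d+d^2\big)\le\tfrac14\omega\rho^3.$$
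Since $J(u^k,w^k)\le J(z^k)+\omega d$, we obtain

$$J(z^{k+1})\le J(z^k)+\omega d-\tfrac12\nu_k\rho^2+\tfrac14\omega\rho^3. \tag{4.6}$$

Before $k_1$ we have $\nu_k\ge\omega\rho$, and $N\omega d\le1$. By induction and (A1), it follows for $k\le k_1$ that
$$J(z^k)\le J(z^0)+1-\tfrac14k\omega\rho^3,\qquad\|u^k\|+2<R.$$
The lower bound in (A1) therefore forces $k_1\le K$. At the last search step $\nu_{k_1}<\omega\rho$, so (3.1) and (4.4) give

$$H_{k_1}(z^{k_1})\succeq-\omega\rho I,\qquad\|g_{k_1}(z^{k_1+1})\|\le\omega\rho^2+\tfrac\omega2(\rho+d)^2\le2\omega\rho^2. \tag{4.7}$$

*Length of the pause.* Suppose that the pause has not ended before $k=k_1+m$. Then $\|z^k-z^{k_1}\|\le\rho+md\le2\rho$, and hence
$$H_{k_1}(z^k)\succeq-3\omega\rho I\succeq-\gamma I.$$
Lemma 2.1 gives $\hat H^k\succeq2\gamma I$. Thus $k_2\le k_1+m$.

The plan is constant during the pause, so (4.5) and (4.7) yield
$$\|\hat g^{k_2}\|\le2\omega\rho^2+\omega md\le3\omega\rho^2.$$
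Consequently $\alpha_{k_2}\le3\omega\rho^2/(2\gamma)=3\rho/16$. This proves (4.2) for $k=k_2$.

*Persistence of curvature and contraction.* Assume (4.2) for the indices $k_2,\dots,k-1$. Then
$$\|u^k-u^{k_1}\|\le2\rho+\frac{Nd}{2\rho}<1,$$
so that $\|u^k\|+1<R$. Put $i:=\max(k_2,k-m)$. Then
$$\|z^k-z^i\|\le\rho+\frac{md}{2\rho}+md\le2\rho,\qquad\text{so}\qquad H_i(z^k)\succeq\hat H^i-\tfrac14\gamma I.$$
If $i=k_2$, the right-hand side is at least $\frac74\gamma I$, and this bound passes to the restriction $\hat H^k$. Otherwise $i=k-m$ and $H_i(z^k)\succeq0$, so Lemma 2.1 restores the bound $\hat H^k\succeq2\gamma I$. This proves the first part of (4.2).

The induction hypothesis gives $\alpha_{k-1}+d\le\rho q_{k-1}+d/\rho$. By (4.4),

$$\|g_{k-1}(z^k)\|\le\omega\Big(\rho^2q_{k-1}^2+\frac{d^2}{\rho^2}\Big)=\gamma\varepsilon_{k-1}. \tag{4.8}$$

With (4.5) and $d\le\rho^2$ we conclude that
$$\alpha_k\le\frac{\|\hat g^k\|}\gamma\le\frac{\rho^2q_k+2d}{8\rho},$$
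which completes the induction. The derivation of (4.8) also applies to the last step, so $\|g_k(z^{k+1})\|\le\gamma\varepsilon_k$ for all $k_2\le k<N$.

*Distance to local minimizers.* For $u\in\mathcal B_k$ we have $(u,w^k)\in Z$ and
$$\|(u,w^k)-z^k\|\le4\rho+\alpha_k+d\le6\rho.$$
Thus $H_k(u,w^k)\succeq(\frac74\gamma-6\omega\rho)I=\gamma I$. Let $u_*^k$ minimize $J(\cdot,w^k)$ over $\mathcal B_k$. Strong convexity and the gradient bound $\gamma\varepsilon_k$ at the center give (4.3). Since $\varepsilon_k<\rho$, the point $u_*^k$ is interior. ∎

The positive definiteness in (4.2) implies that the KKT matrices at the linearization points are invertible. This regularity, which is a hypothesis in [6], is here a conclusion.

**Corollary 4.2** (lock-in time). *Assume (S) and controllability index $r$, and let $R_0$ be given. There is a $C$ such that, for all sufficiently small $h$ and $\sigma$, the scheme can be tuned so that (4.2) and (4.3) hold for every guess with $\|u^0\|\le R_0$ and every $w\in W$, with*

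$$t_{k_2}\le C\big(h^{1/(6r-2)}+\sigma^{1/(4r-3)}\big). \tag{4.9}$$

*Proof.* Let $\tau$ be the smallest multiple of $h$ that is at least $h^{1/(6r-2)}+C_1\sigma^{1/(4r-3)}$. Then $\tau^{2r-1}\ge h^{1/3}$. For small $h$ and $\sigma$, Proposition 2.2 therefore applies and gives $\rho=c_1\tau^{2r-1}$ with a constant $c_1>0$.

We have $\sigma\le(\tau/C_1)^{4r-3}$, so the last two conditions in (4.1) hold if $C_1$ is large enough. Finally,
$$(K+m)h\le C_2h\tau^{-(6r-3)}+\tau\le(C_2+1)\tau,$$
which is less than $T$ for small $h$ and $\sigma$. ∎

*Remark.* One may instead keep $\tau$ fixed as $h\to0$. Then the admissible disturbance rate is independent of $h$. After the transient $q_k$ has died out, (4.3) gives an error $O((\sigma h)^2)$ in the plan and $O((\sigma h)^4)$ in the objective.

## 5. Comparison with optimal feedback control

In this section $\sigma=0$, and we omit the argument $w$. The closed-loop cost is $F_{\rm real}:=J(u^N)$. The number $J(u_*^k)$ is the cost that would result if the exact minimizer were applied from time $t_k$ on.

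**Theorem 5.1** (loss of optimality and global optimality). *Let the assumptions of Theorem 4.1 hold with $\sigma=0$.*

(a) *For all $k_2\le k<N$,*
$$0\le F_{\rm real}-J(u_*^k)\le2\omega\rho^2q_k^4.$$

(b) *Suppose that at some sample $i$ the plan is nearly optimal in value:*

$$J(u^i)\le\inf_{u^i+U_i}J+100\,\omega\rho^3. \tag{5.1}$$

*Then, for $\max(k_2,i+m)\le k<N$, the point $u_*^k$ is the unique global minimizer of $P_k(x_k)$. If (5.1) holds for $i=0$, this is true for all $m+400\le k<N$.*

*Proof.* (a) By (4.2), $\|u^N-u^{k+1}\|\le\rho\sum_{j>k}q_j\le\frac43\rho q_k^2$. Hence $u^N\in\mathcal B_k$, which gives the left inequality. By (4.3), $\|u^N-u_*^k\|\le2\rho q_k^2$. The right inequality follows from $g_k(u_*^k)=0$ and $\|H\|\le\omega$.

(b) By (4.6), the search steps before $k_1$ decrease $J$, and step $k_1$ increases it by at most $\omega\rho^3/4$. By (4.4), a Newton step changes $J$ by at most $-\gamma\alpha_k^2/2+\omega\alpha_k^3/6\le0$. Therefore
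$$J(u^{k+1})\le\inf_{u^i+U_i}J+101\,\omega\rho^3,\qquad J(u^{k+1})\le J(u^0)+1.$$

Let $v\in u^{k+1}+U_k$ be any control with $J(v)\le J(u^{k+1})$. By (A1), $\|v\|+2<R$. A step of length $s:=\min(\|g_i(v)\|/\omega,1)$ from $v$ in the direction $-g_i(v)$ stays in $u^i+U_i$ and lowers $J$ by at least $\omega s^2/2$. Hence $s^2\le202\rho^3<1$, and
$$\|g_i(v)\|^2\le202\,\omega^2\rho^3.$$
The same bound holds for $u^{k+1}$. Since $k-m\ge i$, (A3) and (2.1) give
$$64\,\omega^2\rho\,\|v-u^{k+1}\|^2\le808\,\omega^2\rho^3.$$
Thus $v\in\mathcal B_k$, where $u_*^k$ is the unique minimizer.

If $i=0$, then $k_1\le400$, since each earlier step lowers $J$ by at least $\omega\rho^3/4$. Hence $k_2\le m+400$. ∎

Part (b) does not require the guess to be close to a minimizer, and $P_0(x_0)$ may have a continuum of minimizers. For fixed $\tau$, the tolerance in (5.1) does not depend on $h$. A guess from a coarse global method is therefore enough for convergence to the globally optimal feedback.

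## 6. A worst-case example: Chains of integrators

Let $T=1$, $\sigma=0$, $u^0=0$, $x_0=0$, and $\ell=0$. Let the dynamics be a chain of $r$ integrators, $d^rx^1/dt^r=u\in\mathbb R^n$, with $n$ arbitrary. We denote by $\mathcal C_r$ the class of such problems with smooth $E$ that satisfy (A1)–(A3), for every window length, with
$$R=\infty,\qquad D=4,\qquad\omega=\omega_0,\qquad\mu=\frac{\tau^{2r-1}}{(r+1)^2}.$$
Here $\omega_0$ is a sufficiently large absolute constant.

The only unknown part of the problem is $E$. An *evaluation* returns $E$ and all its derivatives at one point, and all other computations are free. Our scheme uses one evaluation per sample. By Theorem 4.1 with $\tau\approx h^{1/(6r-2)}$, its lock-in time on $\mathcal C_r$ is at most $C(r)h^{1/(6r-2)}$ for small $h$, whatever the dimension.

**Theorem 6.1** (lower bounds).

(a) *For each $r$ and $Q$ there is a $c>0$ with the following property. For all sufficiently small $h$ and every deterministic scheme with at most $Q$ evaluations per sample, there is a problem in $\mathcal C_r$ on which the Hessian of $P_k(x_k)$ at the current plan has a negative eigenvalue whenever $t_k\le c\,h^{1/(6r-2)}$.*

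(b) *For every $h$, every $M$, and every deterministic off-line method with fewer than $M$ evaluations, there is a problem in $\mathcal C_r$ on which the Hessian of $P_0(x_0)$ at the output has a negative eigenvalue.*

*Proof.* We construct a function with hidden negative curvature, embed it in a control problem, and then choose its orientation.

*A chain function.* Choose a smooth even function $\Psi:\mathbb R\to[0,2]$ that vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $1$ outside $(-1,1)$, and is constant for large arguments. For $y\in\mathbb R^M$ put $y_0:=1$ and
$$\varphi(y):=\sum_{j=1}^M\Psi(y_{j-1})(\cos y_j-1).$$
Then $-4M\le\varphi\le0=\varphi(0)$. Each variable occurs in at most two terms, so the second and third derivatives of $\varphi$ are bounded in operator norm by an absolute constant.

Suppose that $y_M=0$, and let $j-1$ be the largest index with $|y_{j-1}|\ge1$. Then $j\le M$ and $|y_j|<1$, so

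$$\partial_j^2\varphi(y)=-\Psi(y_{j-1})\cos y_j+\Psi''(y_j)(\cos y_{j+1}-1)\le-\tfrac12. \tag{6.1}$$

The second term is absent if $j=M$.

*The control problem.* Let $b_i$ be the mean of $t^{r-1}$ over $[t_i,t_{i+1}]$, and put $\beta_k:=h\sum_{i\ge k}b_i^2$. The $b_i$ are nondecreasing. The Cauchy–Schwarz inequality gives

$$r^{-2}t_k^{2r-1}\le h\sum_{i<k}b_i^2\le t_k^{2r-1},\qquad\text{in particular}\qquad r^{-2}\le\beta_0\le1. \tag{6.2}$$

The blocks of $x(1)$ are the integrals of $u$ against $(1-t)^j/j!$ for $j<r$. Hence
$$\zeta:=\int_0^1t^{r-1}u\,dt=h\sum_ib_iu_i$$
is a fixed linear function of $x(1)$, and $|\zeta|^2\le\beta_0\|u\|^2$.

Let $n:=2M$ and $\theta:=M^{-1/3}$, and let $V\in\mathbb R^{n\times M}$ have orthonormal columns $v_1,\dots,v_M$. Define
$$E:=-\frac{|\zeta|^2}{2\beta_0}+\theta^3\varphi(V^T\zeta/\theta).$$
Then $J(0)=0$ and $J\ge-4$. The Hessian of the quadratic part of $J$ is an orthogonal projection. Thus (A1) and (A2) hold with the stated constants.

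To check (A3), let $\delta\in U_k$ be the difference of two controls. The difference of their gradients has entries $\delta_i+b_i\pi$ for some $\pi\in\mathbb R^n$. Let $Y$ be its norm on $[t_{k-m},1]$. On the window $\delta$ vanishes, so (6.2) and the monotonicity of the $b_i$ give $|\pi|\le r\tau^{-(2r-1)/2}Y$. Hence
$$\|\delta\|\le Y+|\pi|\le(r+1)\tau^{-(2r-1)/2}Y.$$
The problem therefore belongs to $\mathcal C_r$ for every $V$.

*Choice of $V$.* Count the terminal state of each plan, or of the off-line output, as a further evaluation point. Let $\zeta^1,\dots,\zeta^M$ be the values of $\zeta$ at the first $M$ points, completed arbitrarily if there are fewer.

When $\zeta^i$ is presented, choose $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to $\zeta^1,\dots,\zeta^i$. This is possible because $n=2M$. The coordinates $i,\dots,M$ of $V^T\zeta^i$ then vanish. Near this point the terms of $\varphi$ with $j>i$ are identically zero, so the answer depends only on $v_1,\dots,v_i$. The construction is therefore consistent, and (6.1) holds at all $M$ points.

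*Negative curvature.* Consider a plan at sample $k$ that is among these points, and take $j$ from (6.1). Define $\delta\in U_k$ by $\delta_i:=b_iv_j$ for $i\ge k$. Then $\|\delta\|^2=\beta_k$, and $\delta$ changes $\zeta$ by $\beta_kv_j$. If $t_k^{2r-1}\le\theta/(8r^4)$, then (6.2) gives $\beta_k\ge1/(2r^2)$ and
$$\frac{\langle\delta,H\delta\rangle}{\|\delta\|^2}\le1-\frac{\beta_k}{\beta_0}-\frac{\theta\beta_k}2\le r^2t_k^{2r-1}-\frac\theta{4r^2}\le-\frac\theta{8r^2}.$$

Taking $k=0$ proves (b). For (a), choose $M:=\lceil h^{-(6r-3)/(6r-2)}\rceil$. If $c$ and $h$ are small, then $t_k\le c\,h^{1/(6r-2)}$ implies both $(Q+1)(k+1)\le M$ and $t_k^{2r-1}\le\theta/(8r^4)$. ∎

*Remark.* The examples can be made to satisfy (S) as well. Replace $|\zeta|^2$ in $E$ by $L^2p(|\zeta|^2/L^2)$, where $L\ge1$ exceeds all $|\zeta^i|$. Here $p$ is smooth, satisfies $0\le p(s)\le s$, equals $s$ on $[0,1]$, and is constant for large $s$. This makes $E$ bounded, leaves all answers unchanged, and enlarges $\omega_0$ only by an absolute factor.

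## 7. Conclusions

For smooth control-affine problems with quadratic control cost and uniformly controllable linearizations, a shrinking horizon supplies the regularity that the theory of real-time iterations has so far assumed. With sufficiently fast sampling, one linearization per sample leads from an arbitrary guess to a nondegenerate local minimizer of the remaining problem, and small persistent disturbances cannot destroy this situation. Without disturbances, the worst-case lock-in time of the best deterministic scheme on the class $\mathcal C_r$ is of the exact order $h^{1/(6r-2)}$. No dimension-independent bound exists for the off-line problem on the same class.

The minimizer is in general only local unless (5.1) holds, and no optimality is claimed for the controls applied before lock-in. The constants come from Gronwall estimates and may be large on long horizons. We have not shown that the exponent of $\sigma$ in (4.9) is optimal. Inequality constraints and moving horizons remain open: active bounds can remove the controllability used in (2.2), and appended stages can remove the curvature that has been gained.
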